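# Impossibility of Unsupervised Disentanglement by Addition Modulo One

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent latent factors cannot be recovered from the distribution of the data alone. Locatello and coauthors made this precise by showing that every factorized density is preserved by infinitely many bijections whose Jacobian has no zero entry. Their proof makes the factors Gaussian and applies a suitably constructed orthogonal matrix. We give a proof that uses neither Gaussians nor orthogonal matrices: we make the factors uniform and add them to each other modulo one. The proof covers every factorized density, with no regularity assumption on the density or its support. It also shows that each new factor can be made independent of any $d-1$ of the original ones.

## 1 Introduction and Background

A standard model in representation learning draws a vector $\mathbf z=(z_1,\dots,z_d)$ of independent *factors of variation* and then produces an observation $\mathbf x$ from $P(\mathbf x\mid\mathbf z)$. A representation $r(\mathbf x)$ is called *disentangled* if each of its coordinates follows a single factor.

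The dissertation of Locatello [Loc21] studies when such representations can be learned. Its central result on this question is an impossibility theorem, stated in the chapter *Unsupervised Learning of Disentangled Representations* and first published in [LBL+19]. The theorem says that the factors can be mixed completely without changing their distribution.

**Our Goal.** We prove this theorem with a more elementary mixing mechanism, which rests on the fact that turning a circle preserves length. In uniform coordinates, every partial derivative of our map equals $1$ or $2$, so complete entanglement can be read off the formula.

## 2 Relation with Prior Work

**Non-linear ICA.** Hyvärinen and Pajunen [HP99], building on Darmois, used distribution functions to pass to the unit cube. They observed that measure-preserving maps of the cube generate further solutions of the non-linear ICA problem. This outer strategy is shared by [LBL+19, Loc21] and by our proof. The remaining task is to find such maps with a completely dense Jacobian.

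**Rotated Gaussians.** The proof in [LBL+19, Loc21] obtains these maps from the orthogonal invariance of the normal distribution. It is the simplest earlier argument that we know. The same construction appears in [KKMH20, Appendix D.1], [KP20, Appendix A] and [GvKS+21, Section 2.1]. Radius-dependent rotations give other spurious solutions [HP99, BBS22].

**Modular addition.** Our building blocks are classical. For $d=2$, the linear part of our map is Arnold's cat map [AA68]. Shifting some coordinates by a function of the others is the additive coupling of [DKB15], which has a modular version for discrete data [TVA+19]. That a uniform summand hides the other summands is the principle of the one-time pad [Sha49]. To deal with endpoints of the support we use the shift familiar from Hilbert's hotel. Our contribution is to assemble these into a proof of the theorem.

## 3 Theoretical Impossibility

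We write $\operatorname{supp}(\mathbf z)$ for the smallest closed set of probability one. "Almost everywhere" refers to $P$, or equivalently to Lebesgue measure on $\{p>0\}$. This is also the meaning required in [Loc21], where the $j$-th column of the Jacobian is a multiple of $p_j(u_j)$.

**Theorem 1** ([LBL+19, Loc21])**.** *Let $d>1$ and let $\mathbf z\sim P$ have a density $p(\mathbf u)=\prod_{i=1}^d p_i(u_i)$. There are infinitely many bijections $f:\operatorname{supp}(\mathbf z)\to\operatorname{supp}(\mathbf z)$ such that*

1. *$\partial f_i(\mathbf u)/\partial u_j\neq0$ almost everywhere, for all $i$ and $j$;*
2. *$f(\mathbf z)\sim P$, so that $P(f(\mathbf z)\le\mathbf u)=P(\mathbf z\le\mathbf u)$ for all $\mathbf u$.*

*Proof sketch.* Replace the factors by uniform variables $v_1,\dots,v_d$. Add a constant $t$ and all other variables to the first one. Then add the result to each of the others:
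$$
\mathbf v\;\longmapsto\;(s,\;s+v_2,\;\dots,\;s+v_d)\bmod 1,\qquad s=t+v_1+\dots+v_d .
$$
Each addition turns one circle, so it is invertible and preserves volume. Every output contains every input, and $t$ indexes the infinite family. The full proof is in Section 4. $\square$

**Comparison with the Previous Proof.** Both proofs first pass to the cube. The proof in [Loc21] then needs three more ingredients:

- a second change of variables, through the normal quantile function;
- the invariance of the multivariate normal distribution under orthogonal maps;
- an infinite family of orthogonal matrices without zero entries, built from Householder reflections.

The displayed formula replaces all three.

There is also a technical point common to both approaches. In [Loc21] the distribution functions are taken to be bijections from the support to the cube. This can fail: for the uniform distribution on $[0,1]\cup[2,3]$ we have $F(1)=F(2)$. Moreover, the normal quantile function is infinite at $0$ and $1$. Lemma 3 supplies the one-dimensional repair that either approach needs for arbitrary supports. If the support is $\mathbb R^d$, no repair is needed.

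**Implications.** The model that draws $\hat{\mathbf z}\sim P$ and then samples from $P(\mathbf x\mid\mathbf z=f^{-1}(\hat{\mathbf z}))$ generates the same data as the original one. An unsupervised method therefore cannot tell whether it should recover $\mathbf z$ or $\hat{\mathbf z}=f(\mathbf z)$. For our maps, the two candidates also disagree in a strong statistical sense.

**Proposition 2.** *For the maps constructed in Section 4 and all $i,j$, the variable $f_i(\mathbf z)$ is independent of $(z_k)_{k\ne j}$.*

Thus, if a representation recovers $\mathbf z$ exactly, none of its coordinates carries any information about any single coordinate of $\hat{\mathbf z}$. A rotated Gaussian cannot have this property, because the matrix entries are the correlations between the old and new Gaussian coordinates.

**Limitations.** Our maps generally have jumps. Theorem 1 does not ask for continuity. If one additionally wants diffeomorphisms for a smooth positive density, the rotated Gaussian provides them and our construction does not.

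## 4 Proofs

### 4.1 Proof of Theorem 1

We use the following form of the probability integral transform. When the support is $\mathbb R$, the two maps are just the distribution function and its inverse. The general case is proved in Section 4.2.

**Lemma 3.** *Let $\mu$ be a distribution on $\mathbb R$ with a density and with support $S$. There are a Borel bijection $h:(0,1)\to S$ and a Borel map $g:\mathbb R\to\mathbb R$, both differentiable Lebesgue-almost everywhere, such that $g\circ h=\mathrm{id}$ and $h$ sends the uniform distribution to $\mu$.*

Since $\mu$ has a density, $g$ is differentiable at $h(v)$ for almost every $v$. Differentiating $g\circ h=\mathrm{id}$ gives $g'(h(v))\,h'(v)=1$. Hence $h'\ne0$ almost everywhere, and $g'\neq0$ $\mu$-almost everywhere.

**Step 1: Mixing the cube.** Write $\{a\}$ for the fractional part of $a$. For $v\in(0,1)$ and $a\in\mathbb R$, let $v\oplus a=\{v+a\}$, except that the value $0$, if it occurs, is replaced by the unused value $\{a\}$. The map $v\mapsto v\oplus a$ cuts $(0,1)$ into at most two pieces and swaps them, so it is a length-preserving bijection of $(0,1)$.

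For $t\in[0,1)$, define $\mathbf w=T_t(\mathbf v)$ on $(0,1)^d$ by
$$
w_1=v_1\oplus(t+v_2+\dots+v_d),\qquad w_i=v_i\oplus w_1\quad(i=2,\dots,d).
$$
Perform these updates in order. Each changes one coordinate by a length-preserving bijection determined by the other coordinates. So $T_t$ is a bijection of $(0,1)^d$, and it preserves volume by Fubini's theorem.

Put $s=t+v_1+\dots+v_d$. Outside the finitely many hyperplanes on which one of $s,s+v_2,\dots,s+v_d$ is an integer, we have
$$
T_t(\mathbf v)=\big(\{s\},\{s+v_2\},\dots,\{s+v_d\}\big),
\qquad\text{so}\qquad
\frac{\partial w_i}{\partial v_j}\in\{1,2\}\quad\text{for all } i,j. \tag{1}
$$

**Step 2: Returning to the support.** Apply Lemma 3 to each $z_i$ to obtain $g_i$ and $h_i$, and let $g$ and $h$ act coordinate-wise. Define
$$
f=h\circ T_t\circ g .
$$
The support of $\mathbf z$ is the product of the supports of the $z_i$. Therefore $g$ maps it bijectively onto $(0,1)^d$, with inverse $h$, and $f$ is a bijection of $\operatorname{supp}(\mathbf z)$.

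If $\mathbf u\sim P$, then $\mathbf v=g(\mathbf u)$ and $\mathbf w=T_t(\mathbf v)$ are both uniform, so $f(\mathbf u)=h(\mathbf w)\sim P$. Consequently, almost surely (1) holds and all $g_j'(u_j)$ and $h_i'(w_i)$ exist and are nonzero. At such a point $g$ is continuous, so the formula for $f$ is defined on a neighborhood of $\mathbf u$ in $\mathbb R^d$. The chain rule gives
$$
\frac{\partial f_i(\mathbf u)}{\partial u_j}=h_i'(w_i)\,\frac{\partial w_i}{\partial v_j}\,g_j'(u_j)\neq0 .
$$

Finally, $f_1(\mathbf u)=h_1(\{t+v_1+\dots+v_d\})$ almost everywhere and $h_1$ is injective. Distinct values of $t\in[0,1)$ thus give maps that differ almost everywhere. $\square$

### 4.2 Proof of Lemma 3

We use Lebesgue's theorem: a real function on an interval that is monotone, or of bounded variation, is differentiable almost everywhere [Fol99, Section 3.5].

Let $F$ be the continuous distribution function of $\mu$, and let $q(v)=\min\{u:F(u)=v\}$ for $v\in(0,1)$. Then $F\circ q=\mathrm{id}$, and $q(v)\le u$ if and only if $v\le F(u)$. So $q$ is strictly increasing, sends the uniform distribution to $\mu$, and has range $R\subseteq S$. The pair $(F,q)$ has all the required properties, except that $q$ may miss some points of $S$.

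If $b\in S\setminus R$, then $F$ is constant on a nondegenerate interval with endpoint $b$. Hence $b$ is an endpoint of a component of $\mathbb R\setminus S$, and the missing points form a finite or countable list $b_1,b_2,\dots$. We make room for them with small shifts.

Choose an open interval $I_k\ni b_k$ whose length and $\mu$-mass are at most $2^{-k}$. It has positive mass because $b_k\in S$, so $I_k\cap R$ is uncountable. We can therefore choose, successively in $k$, pairwise disjoint strictly monotone sequences $c_{k,1},c_{k,2},\dots$ in $I_k\cap R$. Let $\sigma$ send
$$
b_k\mapsto c_{k,1}\mapsto c_{k,2}\mapsto\cdots\qquad\text{for every }k,
$$
and fix all other real numbers. It maps $S$ bijectively onto $R$. Set
$$
g=F\circ\sigma,\qquad h=(\sigma|_S)^{-1}\circ q .
$$
Then $h$ is a bijection onto $S$ and $g\circ h=\mathrm{id}$. These maps differ from $F$ and $q$ at only countably many points. So they are Borel, and $h$ still sends the uniform distribution to $\mu$.

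Each chain stays in $I_k$ and is monotone after its first step. Therefore
$$
\sum_u|g(u)-F(u)|\le\sum_k2\mu(I_k)\le2,
\qquad
\sum_v|h(v)-q(v)|\le\sum_k2|I_k|\le2 .
$$
It follows that $g-F$ and $h-q$ have total variation at most $4$. Since $F$ and $q$ are monotone, $g$ and $h$ are differentiable almost everywhere. $\square$

### 4.3 Proof of Proposition 2

Condition on $(z_k)_{k\neq j}$. The variable $v_j=g_j(z_j)$ remains uniform. By (1), almost surely $w_i=\{mv_j+c\}$, where $m\in\{1,2\}$ and $c$ is fixed by the conditioning. This is uniform for every $c$. Hence the conditional distribution of $f_i(\mathbf z)=h_i(w_i)$ does not depend on $(z_k)_{k\ne j}$. $\square$
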